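\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_{1}}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{trace}

\title{Estimation of (near) low-rank matrices:\\ a short proof via the trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nuclear norm regularization is a standard method for estimating an exactly or
approximately low-rank matrix from noisy linear observations. Negahban and
Wainwright bounded its Frobenius error under a restricted strong convexity
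condition. We give a short proof of their theorem, under the same hypotheses
and with smaller constants. In suitably chosen bases, the penalty can be
replaced by the trace, which is linear and merges with the noise. The rest is
H\"older's inequality and a count of rows and columns. The proof uses no
decomposability, subdifferentials or rank inequalities, nor even the triangle
inequality for the nuclear norm. A separate refinement gives the optimal
constants.
\end{abstract}

\section{Introduction}

In many high-dimensional problems, the unknown parameter is a matrix that is
close to having low rank. Examples include multivariate regression, vector
autoregression and recovery from random projections. A common estimator
penalizes the least-squares loss by the nuclear norm. Negahban and
Wainwright~\cite{NW} analyzed this estimator in all three examples by means of
one deterministic result, their Theorem~1. It bounds the Frobenius error
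whenever the loss is curved over a restricted set of directions and the
regularization parameter dominates the noise.

There are two established routes to bounds of this type. The first, taken
in~\cite{NW}, is \emph{decomposability}. Following Recht et al.~\cite{RFP}, it
uses the additivity of the nuclear norm over matrices with orthogonal row and
column spaces. A chain of triangle inequalities then places the error in the
restricted set, and a rank bound converts nuclear norms into Frobenius norms.
General and streamlined versions appear in~\cite{NRWY,BLT,Wai}. The second
route, due to Koltchinskii et al.~\cite{KLT}, uses \emph{subgradients}. It
combines first-order optimality with Watson's description~\cite{Wat} of the
subdifferential of the nuclear norm. Under the different hypothesis of
restricted isometry, one can also reduce to the vector case by singular value
inequalities, as in Oymak et al.~\cite{OMFH} and Zhang~\cite{Zha}. That
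reduction constrains only the singular values of the error, and so does not by
itself place the error in the restricted set of~\cite{NW}.

The purpose of this paper is to prove the theorem of~\cite{NW} with fewer steps
and fewer tools. We choose bases in which the relevant block of the error is
diagonal and non-negative, and we bound the nuclear norm of the estimate from
below by its trace. The whole effect of the penalty is then to subtract the
identity from the noise matrix. This gives a single inequality, from which both
membership in the restricted set and the error bound can be read off.

The choice of bases is not new. The closest argument known to us is that of
Recht~\cite[Section~4]{Rec}, building on Gross et al.~\cite{GLFBE}, which uses
the same choice to certify uniqueness in noiseless matrix completion. Our noise
matrix occupies the place of his dual certificate. Trace lower bounds also
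appear in the null space conditions of Oymak and Hassibi~\cite{OH}, and the
use of Cauchy--Schwarz on the projected noise comes from~\cite{KLT}. Our
contribution is to show that this device replaces all the matrix lemmas behind
the noisy, near low-rank theorem, and to obtain the best constants.

The paper is arranged as follows. Section~\ref{sec:setup} describes the model
and the curvature condition. Section~\ref{sec:results} states the theorem, its
sharp form and two corollaries. Section~\ref{sec:proofs} contains the proofs,
with the complete proof of the theorem in Section~\ref{sec:main}.
Section~\ref{sec:disc} compares that proof with the earlier ones.

\paragraph{Notation:} For $A,B\in\R^{k\times p}$, we write
$\ip{A}{B}=\sum_{i,j}A_{ij}B_{ij}$ and $\fro{A}^2=\ip{A}{A}$. With
$m=\min\{k,p\}$, the singular values of $A$ are
$\sigma_1(A)\ge\dots\ge\sigma_m(A)$, and its nuclear norm is
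$\nuc{A}=\sum_j\sigma_j(A)$. The operator norm $\opn{A}$ is the maximum of
$u^TAv$ over unit vectors $u,v$. It bounds every entry of $A$, and the
Euclidean length of every row and column. Inserting a singular value
decomposition (SVD) $B=\sum_j\sigma_j(B)u_jv_j^T$ gives H\"older's inequality
\begin{equation}\label{eq:holder}
|\ip{A}{B}| \;=\; \Big|\sum_j\sigma_j(B)\,u_j^TAv_j\Big|
\;\le\; \opn{A}\,\nuc{B}.
\end{equation}
We let $I$ be the $k\times p$ matrix with ones on the main diagonal and zeros
elsewhere, and we put $\tr(B)=\ip{I}{B}$. Taking $A=I$ in~\eqref{eq:holder}
gives $|\tr(B)|\le\nuc{B}$.

\section{Background and problem set-up}\label{sec:setup}

\subsection{Observation model and estimator}

Let $\X:\R^{k\times p}\to\R^N$ be a linear operator with adjoint $\X^*$. We
observe $y=\X(\Ts)+\varepsilon$, where $\Ts$ is unknown and $\varepsilon$ is an
arbitrary noise vector. Given $\lambda>0$, the estimator of~\cite{NW} is any
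minimizer of
\begin{equation}\label{eq:obj}
L(\Theta) := \frac{1}{2N}\|y-\X(\Theta)\|_2^2+\lambda\nuc{\Theta}
\end{equation}
over $\R^{k\times p}$. We abbreviate
\[
Q(\Delta):=\frac{1}{2N}\|\X(\Delta)\|_2^2
\qquad\text{and}\qquad
G:=\frac{\X^*(\varepsilon)}{N\lambda}.
\]
Expanding the square shows that, for every $\Delta$,
\begin{equation}\label{eq:expand}
L(\Ts+\Delta)-L(\Ts)
= Q(\Delta)-\lambda\big\{\ip{G}{\Delta}+\nuc{\Ts}-\nuc{\Ts+\Delta}\big\}.
\end{equation}

\subsection{Restricted strong convexity}

Fix an SVD of $\Ts$ and an integer $0\le r\le m$. Let the columns of
$U\in\R^{k\times r}$ and $V\in\R^{p\times r}$ be the leading $r$ left and right
singular vectors. Split any matrix as $M=M'+M''$, where
\[
M'':=(I_k-UU^T)\,M\,(I_p-VV^T).
\]
In~\cite{NW}, this projection is written $\Pi_{\mathcal{M}^\perp(U^r,V^r)}(M)$.
The approximation error at rank $r$ is
\[
a_r:=\nuc{(\Ts)''}=\sum_{j>r}\sigma_j(\Ts).
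\]
For a tolerance $\delta\ge0$, the restricted set of~\cite{NW} is
\[
\C(r;\delta):=\big\{\Delta\in\R^{k\times p} \;:\; \fro{\Delta}\ge\delta,\quad
\nuc{\Delta''}\le3\nuc{\Delta'}+4a_r\big\}.
\]
\emph{Restricted strong convexity} (RSC) with parameter $\kappa>0$ over this
set means that $Q(\Delta)\ge\kappa\fro{\Delta}^2$ for all
$\Delta\in\C(r;\delta)$.

\section{Main results and some consequences}\label{sec:results}

\subsection{The general bound}

\begin{theorem}\label{thm:main}
Assume that RSC holds with parameter $\kappa>0$ over $\C(r;\delta)$, and that
$\lambda\ge2\opn{\X^*(\varepsilon)}/N$. Then every matrix $\That$ with
$L(\That)\le L(\Ts)$, and in particular every minimizer of~\eqref{eq:obj},
satisfies
\begin{equation}\label{eq:main}
\fro{\That-\Ts}\le\max\bigg\{\delta,\;\;
\frac{3\sqrt2\,\lambda\sqrt r}{\kappa},\;\;
\Big[\frac{4\lambda a_r}{\kappa}\Big]^{1/2}\bigg\}.
\end{equation}
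\end{theorem}

Theorem~1 of~\cite{NW} is this statement for minimizers, with $32$ in place of
$3\sqrt2$ and $16$ in place of $4$. Since we require only
$L(\That)\le L(\Ts)$, the bound also covers minimization over any set that
contains $\Ts$.

\subsection{Sharp constants and (near) low-rank matrices}

For exact minimizers, a little more care gives the best constants. This
refinement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, let $\That$
minimize~\eqref{eq:obj} and put $\Delta=\That-\Ts$. If $\fro{\Delta}\ge\delta$,
then
\begin{equation}\label{eq:sharp}
\fro{\Delta}^2\le\frac{3\lambda}{4\kappa}
\Big(\sqrt s\,\fro{\Delta}+a_s\Big)
\qquad\text{for every } s\in\{0,1,\dots,m\}.
\end{equation}
For each $1\le n\le m$, there is an instance with $\Ts$ of rank $n$, $\delta=0$
and $\Delta\ne0$ in which equality holds both at $s=n$ and at $s=0$. Hence
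neither of the two coefficients in~\eqref{eq:sharp} can be reduced.
\end{proposition}

Taking $s=r$ and $a_r=0$ gives the following.

\begin{corollary}[Exact low rank]\label{cor:exact}
If the hypotheses of Theorem~\ref{thm:main} hold with $\delta=0$ and $\Ts$ has
rank at most $r$, then every minimizer of~\eqref{eq:obj} satisfies
$\fro{\That-\Ts}\le\frac34\lambda\sqrt r/\kappa$. The constant $\frac34$ is
optimal.
\end{corollary}

The rank $s$ in~\eqref{eq:sharp} need not be the rank $r$ at which RSC is
assumed. We may therefore adapt it to the decay of the singular values.

\begin{corollary}[Near low rank]\label{cor:near}
Suppose that $\sum_j\sigma_j(\Ts)^q\le R_q$ for some $q\in[0,1]$, with the
convention $0^0=0$. If the hypotheses of Theorem~\ref{thm:main} hold for some
$r$, then every minimizer of~\eqref{eq:obj} satisfies
\[
\fro{\That-\Ts}\le\max\Big\{\delta,\;\;
\tfrac43\sqrt{R_q}\,(\lambda/\kappa)^{1-q/2}\Big\}.
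\]
\end{corollary}

\noindent\textbf{Remarks:} Corollaries~1 and~2 of~\cite{NW} have the constant
$32$ in place of $\frac34$ and $\frac43$. The second of them also assumes that
$\kappa\le1$ and $r=R_q\lambda^{-q}$.

\section{Proofs}\label{sec:proofs}

Throughout this section $\Delta=\That-\Ts$. The assumption on $\lambda$ says
that $\opn{G}\le\frac12$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Complete the columns of $U$ and $V$ to orthonormal bases of $\R^k$ and $\R^p$
using an SVD of $\Delta''$, viewed as a map from $\operatorname{col}(V)^\perp$
to $\operatorname{col}(U)^\perp$. Write all matrices in these bases, which
changes no norm or inner product. Now $M'$ consists of the first $r$ rows and
the first $r$ columns of $M$, and \emph{$\Delta''$ is diagonal and
non-negative}.

The first $r$ diagonal entries of $\Ts$ sum to $\nuc{\Ts}-a_r$, and the others
sum to $\tr((\Ts)'')\ge-a_r$. Therefore
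\[
\nuc{\That}\;\ge\;\tr(\That)\;\ge\;\nuc{\Ts}-2a_r+\tr(\Delta).
\]
Put $H:=G-I$. Since $L(\That)\le L(\Ts)$, the identity~\eqref{eq:expand} now
gives $Q(\Delta)/\lambda\le\ip{H}{\Delta}+2a_r$. Every diagonal entry of $H$ is
at most $-\frac12$, so $\ip{H}{\Delta''}\le-\frac12\nuc{\Delta''}$. Thus
\begin{equation}\label{eq:key}
\frac{Q(\Delta)}{\lambda}+\frac12\nuc{\Delta''}\;\le\;\ip{H}{\Delta'}+2a_r.
\end{equation}

We read this inequality in two ways, each time using $\opn{H}\le\frac32$.
First, \eqref{eq:holder} gives $\ip{H}{\Delta'}\le\frac32\nuc{\Delta'}$, so
$\nuc{\Delta''}\le3\nuc{\Delta'}+4a_r$. Hence either $\fro{\Delta}<\delta$ and
we are done, or $\Delta\in\C(r;\delta)$ and $Q(\Delta)\ge\kappa\fro{\Delta}^2$.
Second, $H'$ is made up of $r$ rows and $r$ columns of $H$, each of length at
most $\frac32$. By Cauchy--Schwarz,
$\ip{H}{\Delta'}=\ip{H'}{\Delta}\le\frac32\sqrt{2r}\,\fro{\Delta}$, and so
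\[
\frac{\kappa}{\lambda}\fro{\Delta}^2
\;\le\;\frac32\sqrt{2r}\,\fro{\Delta}+2a_r
\;\le\;\max\big\{3\sqrt{2r}\,\fro{\Delta},\;4a_r\big\}.
\]
This implies~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The preceding proof shows that $Q(\Delta)\ge\kappa\fro{\Delta}^2$. We tighten
its upper bound on $Q(\Delta)$ in three places.

First, exact optimality gains a factor of two, as is well known
(see~\cite{KLT} and~\cite[Proposition~3.2]{BLT}). The loss is quadratic and the
penalty is convex, so for $t\in(0,1)$ we have
\[
L(\That)\le L(\That-t\Delta)\le(1-t)L(\That)+tL(\Ts)-t(1-t)Q(\Delta).
\]
Rearranging, dividing by $t$ and letting $t\to0$ gives
$L(\That)+Q(\Delta)\le L(\Ts)$. By~\eqref{eq:expand},
\begin{equation}\label{eq:two}
2Q(\Delta)/\lambda\le\ip{G}{\Delta}+\nuc{\Ts}-\nuc{\That}.
\end{equation}

Second, work in the singular bases of $\Ts$, let primes refer to the rank $s$,
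and again put $H=G-I$. The matrix $W=I'+G''$ is block diagonal, and its blocks
are an identity and a submatrix of $G$. Thus $\opn{W}\le1$, and two uses
of~\eqref{eq:holder} give
\[
\nuc{\That}\;\ge\;\ip{W}{\Ts}+\ip{W}{\Delta}
\;\ge\;\big(\nuc{\Ts}-a_s\big)-\tfrac12a_s+\ip{W}{\Delta}.
\]
Since $G-W=H'$, the bound~\eqref{eq:two} yields
$2Q(\Delta)/\lambda\le\ip{H'}{\Delta}+\frac32a_s$.

Third, fix $j\le s$ and let $g=G_{jj}\ge-\frac12$. The squares of the entries
of $H$ lying in row $j$ or column $j$ sum to at most
\[
(1-g)^2+2\big(\tfrac14-g^2\big)=\tfrac52-(1+g)^2\le\tfrac94.
\]
Summing over $j\le s$ gives $\fro{H'}\le\frac32\sqrt s$,
and~\eqref{eq:sharp} follows by Cauchy--Schwarz.

For the case of equality, take $N=kp$ and
$\X(\Theta)=\sqrt N\operatorname{vec}(\Theta)$, so that RSC holds over all
matrices with $\kappa=\frac12$. Let $J$ be diagonal with $n$ ones and all other
entries zero. Set $\Ts=\frac32\lambda J$ and
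$\varepsilon=-\frac12\lambda\X(J)$. Then $G=-\frac12J$, and
by~\eqref{eq:holder},
\[
L(\Theta)-L(0)=\tfrac12\fro{\Theta}^2
+\lambda\big(\nuc{\Theta}-\ip{J}{\Theta}\big)\ge\tfrac12\fro{\Theta}^2.
\]
Hence $\That=0$. Both sides of~\eqref{eq:sharp} equal $\frac94\lambda^2n$ when
$s=n$, and also when $s=0$. \qed

\subsection{Proof of Corollary~\ref{cor:near}}

As in~\cite{NW}, we threshold the singular values of $\Ts$ at
$\tau=\lambda/\kappa$. If $s$ of them exceed $\tau$, then $s\le R_q\tau^{-q}$
and $a_s\le R_q\tau^{1-q}$. Put $\rho=\sqrt{R_q}\,\tau^{1-q/2}$ and
$x=\fro{\Delta}$, and assume that $x\ge\delta$. Then~\eqref{eq:sharp} gives
$x^2\le\frac34(\rho x+\rho^2)$. If $\rho<\frac34x$, the right-hand side would
be less than $\frac{63}{64}x^2$, which is impossible. Hence
$x\le\frac43\rho$. \qed

\section{Discussion}\label{sec:disc}

We have derived the main theorem of~\cite{NW} from the single
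inequality~\eqref{eq:key}. The earlier proofs are not long once their matrix
lemmas are granted. The simplification here is that those lemmas are neither
cited nor reproved. All three arguments use the SVD and H\"older's
inequality~\eqref{eq:holder}, and the table lists what else each one needs. The
middle column describes the method of~\cite{KLT}, whose statement and constants
differ from those of~\cite{NW}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.13\textwidth}|p{0.27\textwidth}|p{0.27\textwidth}|p{0.19\textwidth}}
 & Decomposability \cite{NW,NRWY} & Subgradients \cite{KLT}
 & Section~\ref{sec:main}\\ \hline
Optimality & $L(\That)\le L(\Ts)$
 & first-order condition; monotone subdifferentials
 & $L(\That)\le L(\Ts)$\\
Penalty & additivity lemma; repeated triangle inequalities
 & Watson's formula; attainment in trace duality
 & a change of basis\\
Noise & bounded separately & bounded separately & merged into $H$\\
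Factor $\sqrt r$
 & $\operatorname{rank}(\Delta')\le2r$; a norm comparison
 & $\operatorname{rank}(G')\le2r$; two norm comparisons
 & $r$ rows and $r$ columns
\end{tabular}
\end{center}

The arguments are of course related. In our bases, $I$ is a subgradient of the
nuclear norm at the rank $r$ truncation of $\Ts$, of the kind selected
in~\cite{KLT}. The proof does not need this fact, because the properties it
uses are evident for the identity matrix.

Finally, Theorem~\ref{thm:main} is deterministic. Applying it to a particular
random design still requires verifying RSC and bounding
$\opn{\X^*(\varepsilon)}$, which we have not addressed. Since our hypotheses
are those of~\cite{NW}, any such verification carries over unchanged.

\begin{thebibliography}{99}

\bibitem{BLT} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov. Towards the study of
least squares estimators with convex penalty. arXiv:1701.09120, 2017.

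\bibitem{GLFBE} D.~Gross, Y.-K. Liu, S.~T. Flammia, S.~Becker and J.~Eisert.
Quantum state tomography via compressed sensing. \emph{Phys. Rev. Lett.},
105:150401, 2010.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.}, 39(5):2302--2329, 2011.

\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu. A unified
framework for high-dimensional analysis of $M$-estimators with decomposable
regularizers. \emph{Statist. Sci.}, 27(4):538--557, 2012.

\bibitem{NW} S.~Negahban and M.~J. Wainwright. Estimation of (near) low-rank
matrices with noise and high-dimensional scaling. \emph{Ann. Statist.},
39(2):1069--1097, 2011. Statements are quoted from arXiv:0912.5100, December
2009.

\bibitem{OH} S.~Oymak and B.~Hassibi. New null space results and recovery
thresholds for matrix rank minimization. arXiv:1011.6326, 2010.

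\bibitem{OMFH} S.~Oymak, K.~Mohan, M.~Fazel and B.~Hassibi. A simplified
approach to recovery conditions for low rank matrices. arXiv:1103.1178, 2011.

\bibitem{Rec} B.~Recht. A simpler approach to matrix completion.
\emph{J. Mach. Learn. Res.}, 12:3413--3430, 2011. arXiv:0910.0651.

\bibitem{RFP} B.~Recht, M.~Fazel and P.~A. Parrilo. Guaranteed minimum-rank
solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Rev.}, 52(3):471--501, 2010.

\bibitem{Wai} M.~J. Wainwright. \emph{High-Dimensional Statistics: A
Non-Asymptotic Viewpoint}, Chapters 9--10. Cambridge University Press, 2019.

\bibitem{Wat} G.~A. Watson. Characterization of the subdifferential of some
matrix norms. \emph{Linear Algebra Appl.}, 170:33--45, 1992.

\bibitem{Zha} R.~Y. Zhang. Sharp restricted isometry thresholds for global
minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

\end{thebibliography}

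\end{document}
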